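\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\mcu}{\mathcal{U}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mbr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of linear convergence of the proximal gradient method\\ for huberized support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proximal Gradient (PG) method with extrapolation is an effective way to train the Huberized Support Vector Machine (HSVM). Xu, Akrotirianakis and Chakraborty proved that it converges linearly for any strongly convex regularizer, even when the step sizes vary and each extrapolation weight is chosen freely from an interval. Their proof combines a compactness argument, the Kurdyka--{\L}ojasiewicz inequality and a recursion for the length of the trajectory. This paper proves the same theorem with none of these. We evaluate the basic inequality of a PG step at two points, apply the Cauchy--Schwarz inequality once, and add. The result is a one-step contraction of a sum of three nonnegative terms, one of which is the squared error. The proof improves the original rate. It also shows that neither monotonicity of the objective nor the direction of extrapolation plays any role.

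\medskip
\noindent\textbf{Keywords:} Proximal gradient method; Extrapolation; Huberized support vector machine; Strong convexity; Lyapunov function; Linear convergence.
\end{abstract}

\section{Introduction}
A linear support vector machine classifies a point $\bfx$ by the sign of $b+\bfx^\top\bfw$, where $(b,\bfw)$ is fitted to samples $\bfx_1,\dots,\bfx_n$ with labels $y_i\in\{+1,-1\}$. The huberized SVM (HSVM) of Wang, Zhu and Zou \cite{WZZ} measures the fit by a convex, differentiable smoothing $\phi_H$ of the hinge loss. Xu, Akrotirianakis and Chakraborty \cite{XAC} study the binary-class model (B-HSVM)
\begin{equation}\label{eq:hsvm}
\min_{b,\bfw}\ \frac1n\sum_{i=1}^n\phi_H\big(y_i(b+\bfx_i^\top\bfw)\big)+\lambda_1\|\bfw\|_1+\frac{\lambda_2}{2}\|\bfw\|^2+\frac{\lambda_3}{2}b^2 .
\end{equation}
They also study a multi-class model (M-HSVM). It has one pair $(b_j,\bfw_j)$ per class, each regularized as in \eqref{eq:hsvm}, and the pairs are constrained to sum to zero.

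In \cite{XAC}, both models are solved by the Proximal Gradient (PG) method with extrapolation and line search. The main theorem there \cite[Theorem 1]{XAC} concerns a general composite objective with a strongly convex regularizer. It states that the iterates converge $R$-linearly for every admissible sequence of step sizes and weights. We give a short, self-contained proof of that theorem.

\subsection{Related work}
For specific extrapolation weights, linear convergence of PG methods was shown by Nesterov \cite{Nes} and by Schmidt, Le Roux and Bach \cite{SLB}. To allow arbitrary weights, the proof in \cite{XAC} proceeds in two stages. The first shows convergence by summing the squared steps, extracting a subsequence and passing to the limit in the update. The second follows the Kurdyka--{\L}ojasiewicz (KL) approach, as in \cite{XY}. It bounds a subgradient by two consecutive steps, applies the KL inequality and the concavity of the square root, and solves a two-step recursion for the tails of $\sum_k\|\bfu^{k+1}-\bfu^k\|$.

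Several later proofs avoid the KL inequality in related settings. Wen, Chen and Pong \cite{WCP} allow arbitrary weights bounded away from $1$, with a fixed step size and an error bound in place of strong convexity. They show that an energy decreases, and then bound the energy by its own decrease, using the error bound and the nonexpansiveness of the proximal map. A Cauchy sequence argument gives the rate for the iterates.

Bao, Chen and Li \cite{BCL}, and the same authors with Shen \cite{BCLS}, treat a fixed step size and weights that obey Nesterov's rule. They too pair a decrease estimate with a separate upper bound on the Lyapunov function. For smooth problems and step size $1/L$, the contraction factor in \cite{BCL} is of the same order as ours. Recently, Li and Wang \cite{LW} obtained a rate for each constant weight in $(0,1)$, by rewriting the method with three sequences and optimizing over two auxiliary parameters. Zhang and Yan \cite{ZY} analyzed accelerated methods with adaptive step sizes. For the particular weights they consider, several of these works give faster rates than ours.

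The tools we use are classical. Lemma \ref{lem:step} is the strongly convex form of the PG inequality of Beck and Teboulle \cite[Lemma 2.3]{BT}; see also \cite{CP}. It is equivalent to \cite[Lemma 2]{XAC}, and we prove it in full. Evaluating it at the previous iterate and at the minimizer is also done in \cite{BT} and in most of the works above. Tracking an energy together with the distance to a minimizer is standard for inertial methods \cite{Alv,CD,AC}. Zhang, Peng, Zhang and Zhu \cite{ZPZZ} prove linear convergence with a Lyapunov function that contains the objective gap and the squared distance, but only for small weights, of order $\mu/L$.

\subsection{Contributions}
Our contribution is to arrange these tools so that nothing else is needed. The PG inequality at the previous iterate has a surplus in the squared step. At the minimizer, it has a surplus in the objective gap and in the squared error, and a deficit in the squared step only. Adding a small multiple of the second inequality to the first therefore leaves a surplus in all three quantities, and this is already linear convergence.

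In particular, the proof has no preliminary convergence stage and no separate upper bound on a Lyapunov function. It uses no subgradient, KL inequality, error bound, auxiliary sequence of points or infinite sum. It covers all step sizes and weights admitted in \cite{XAC}, under fewer assumptions (Remark \ref{rem:hyp}). It also improves the convergence factor obtained there from $1-\Theta(\mu^3/L^3)$ to $1-\Theta(\mu^2/L^2)$ (Remark \ref{rem:rate}).

\subsection{Structure of the paper}
Section \ref{sec:alg} recalls the method, states the theorem and specializes it to the HSVMs. Section \ref{sec:concl} contains closing comments. The complete proof is in Appendix \ref{app:proof}.

\section{Algorithm and convergence analysis}\label{sec:alg}
We keep the notation of \cite{XAC}, so that the statements can be compared directly.

\subsection{Overview of the PG method}
The problem is
\begin{equation}\label{eq:comp}
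\min_{\bfu\in\mcu}\ \xi(\bfu)=\xi_1(\bfu)+\xi_2(\bfu).
\end{equation}
Here $\mcu\subset\mbr^m$ is convex, $\xi_1$ is convex and differentiable, and $\xi_2$ is proper, closed and convex. We write $\mcd=\mcu\cap\operatorname{dom}\xi_2$ and assume that $\mcd$ is nonempty.

The method starts from $\bfu^{-1}=\bfu^0$ and $L_0>0$. At iteration $k\ge1$, it selects a point $\hat\bfu^{k-1}$ and a number $L_k>0$, and computes
\begin{equation}\label{eq:pg}
\begin{aligned}
\bfu^k&=\arg\min_{\bfu\in\mcu}Q_k(\bfu),\\
Q_k(\bfu)&=\xi_1(\hat\bfu^{k-1})+\langle\nabla\xi_1(\hat\bfu^{k-1}),\bfu-\hat\bfu^{k-1}\rangle+\frac{L_k}{2}\|\bfu-\hat\bfu^{k-1}\|^2+\xi_2(\bfu).
\end{aligned}
\end{equation}
The step must pass the line search test
\begin{equation}\label{eq:test}
\xi_1(\bfu^k)\le\xi_1(\hat\bfu^{k-1})+\langle\nabla\xi_1(\hat\bfu^{k-1}),\bfu^k-\hat\bfu^{k-1}\rangle+\frac{L_k}{2}\|\bfu^k-\hat\bfu^{k-1}\|^2,
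\end{equation}
which says that $\xi(\bfu^k)\le Q_k(\bfu^k)$. If $\nabla\xi_1$ is $L$-Lipschitz, as assumed in \cite{XAC}, then $L_k=L$ always passes.

The extrapolated point in \cite{XAC} is
\begin{equation}\label{eq:extra}
\hat\bfu^{k-1}=\bfu^{k-1}+\omega_{k-1}(\bfu^{k-1}-\bfu^{k-2}),\qquad 0\le\omega_{k-1}\le\sqrt{L_{k-1}/L_k}.
\end{equation}
If the objective increases, the step is discarded and recomputed from $\hat\bfu^{k-1}=\bfu^{k-1}$. This \emph{re-update} is the case $\omega_{k-1}=0$ of \eqref{eq:extra}. As in the analysis of \cite{XAC}, the symbols $\hat\bfu^{k-1}$, $L_k$, $\bfu^k$ and the test \eqref{eq:test} refer to the step that is finally kept.

\subsection{Convergence results}
Assume from now on that $\xi_2$ is strongly convex with constant $\mu>0$, that is, $\xi_2-\frac\mu2\|\cdot\|^2$ is convex. For a proper closed convex function, this is equivalent to the subgradient definition used in \cite{XAC}; see \cite[Theorems 5.17 and 5.24]{Beck}. As in \cite{XAC}, the minima in \eqref{eq:comp} and \eqref{eq:pg} are taken to be attained, which is automatic when $\mcu$ is closed. Let $\bfu^*$ be the unique minimizer of \eqref{eq:comp}.

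The only property of \eqref{eq:extra} that we need is its immediate consequence
\begin{equation}\label{eq:ball}
L_k\|\hat\bfu^{k-1}-\bfu^{k-1}\|^2\le L_{k-1}\|\bfu^{k-1}-\bfu^{k-2}\|^2 .
\end{equation}
The following statement thus contains \cite[Theorem 1]{XAC}.

\begin{theorem}\label{thm:main}
Let $\{\bfu^k\}$ be generated by \eqref{eq:pg}, with $L_k\le L$ and \eqref{eq:test} holding for all $k\ge1$. Let the points $\hat\bfu^{k-1}$ be given by \eqref{eq:extra}, with or without re-updates, or more generally let them be any points satisfying \eqref{eq:ball}. Put
\[
\eps=\frac{\mu}{2(L+\mu)},\qquad \tau=\frac{1}{\sqrt{1+\eps^2}}<1 .
\]
Then there is a constant $C>0$ such that
\begin{equation}\label{eq:rate}
\|\bfu^k-\bfu^*\|\le C\tau^k\qquad\text{for all }k\ge0 .
\end{equation}
If $\bfu^0\in\mcd$, then \eqref{eq:rate} holds with
$C^2=\|\bfu^0-\bfu^*\|^2+\frac{4}{\eps\mu}\big(\xi(\bfu^0)-\xi(\bfu^*)\big)$.
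\end{theorem}

The theorem is proved in Appendix \ref{app:proof}. To apply it to the HSVMs, take $\xi_1$ to be the loss and $\xi_2$ the regularizer, which is strongly convex with constant $\min(\lambda_2,\lambda_3)$. The set $\mcu$ is the whole space for B-HSVM and a linear subspace for M-HSVM.

\begin{corollary}
Let $\lambda_2,\lambda_3>0$, and apply the PG method to B-HSVM or M-HSVM with parameters as in Theorem \ref{thm:main}. Then the iterates converge $R$-linearly to the unique solution, and \eqref{eq:rate} holds with $\mu=\min(\lambda_2,\lambda_3)$.
\end{corollary}

\begin{remark}\label{rem:hyp}
The proof in \cite{XAC} uses the monotonicity of $\xi(\bfu^k)$, the additional bound $\omega_{k-1}\le1$, the Lipschitz continuity of $\nabla\xi_1$ and finite dimension. Ours uses none of them. The number $L$ can be any upper bound on the $L_k$, and $\mbr^m$ can be replaced by any real Hilbert space.
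\end{remark}

\begin{remark}\label{rem:rate}
Let $\Delta=\sqrt{L+\mu}-\sqrt L$. The factor $\tilde\tau$ obtained in \cite[Appendix B]{XAC} depends on a parameter $\delta\in(0,\Delta/2)$ and satisfies
\[
\tilde\tau^{-2}-1\le\frac{\mu\,\delta(\Delta-2\delta)}{4L^2}\le\frac{\mu\Delta^2}{32L^2}\le\frac{\mu^3}{128L^3}.
\]
For $\mu\le L$, Theorem \ref{thm:main} gives $\tau^{-2}-1\ge\mu^2/(16L^2)$. We do not claim that this is optimal.
\end{remark}

\section{Conclusions}\label{sec:concl}
The linear convergence theorem of Xu, Akrotirianakis and Chakraborty follows from a weighted sum of two instances of the PG inequality. The extrapolation enters only through its length, which is why variable step sizes, arbitrary weights and re-updates need no separate treatment. The re-update was found in \cite{XAC} to be valuable in practice, but linear convergence does not depend on it.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
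We first prove the basic inequality for one PG step.

\begin{lemma}\label{lem:step}
For all $k\ge1$ and $\bfu\in\mcd$,
\[
2\xi(\bfu^k)+(L_k+\mu)\|\bfu-\bfu^k\|^2\le2\xi(\bfu)+L_k\|\bfu-\hat\bfu^{k-1}\|^2 .
\]
\end{lemma}

\begin{proof}
The function $Q_k$ is $(L_k+\mu)$-strongly convex, and $\bfu^k$ minimizes it over the convex set $\mcu$. Hence, for $0<t<1$,
\[
0\le\frac{Q_k\big(t\bfu+(1-t)\bfu^k\big)-Q_k(\bfu^k)}{t}\le Q_k(\bfu)-Q_k(\bfu^k)-(1-t)\frac{L_k+\mu}{2}\|\bfu-\bfu^k\|^2 .
\]
Let $t\to0$. The claim follows because $Q_k(\bfu^k)\ge\xi(\bfu^k)$ by \eqref{eq:test}, and $Q_k(\bfu)\le\xi(\bfu)+\frac{L_k}{2}\|\bfu-\hat\bfu^{k-1}\|^2$ by the convexity of $\xi_1$.
\end{proof}

\subsection*{Convergence rate}
We measure the objective gap, the step and the error by
\[
e_k=2\big(\xi(\bfu^k)-\xi(\bfu^*)\big),\qquad p_k=L_k\|\bfu^k-\bfu^{k-1}\|^2,\qquad r_k=\frac\mu2\|\bfu^k-\bfu^*\|^2 .
\]
All three are nonnegative and finite when $\bfu^k\in\mcd$, which is the case for every $k\ge1$. Fix $k\ge1$ with $\bfu^{k-1}\in\mcd$. By Lemma \ref{lem:step}, the triangle inequality and \eqref{eq:ball}, every $\bfu\in\mcd$ satisfies
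\begin{equation}\label{eq:key}
2\big(\xi(\bfu^k)-\xi(\bfu)\big)+(L_k+\mu)\|\bfu-\bfu^k\|^2\le\Big(\sqrt{L_k}\,\|\bfu-\bfu^{k-1}\|+\sqrt{p_{k-1}}\Big)^2 .
\end{equation}

Take $\bfu=\bfu^{k-1}$ in \eqref{eq:key}. Since $\mu/L_k\ge2\eps$, we get
\begin{equation}\label{eq:one}
e_k+(1+2\eps)p_k\le e_{k-1}+p_{k-1}.
\end{equation}

Take $\bfu=\bfu^*$ in \eqref{eq:key}, and write $c=2L_k/\mu$. By the Cauchy--Schwarz inequality,
\[
e_k+(c+2)r_k\le\big(\sqrt{c\,r_{k-1}}+\sqrt{p_{k-1}}\big)^2\le(c+1)(r_{k-1}+p_{k-1}).
\]
Dividing by $c+1$, which is at most $1/\eps$, we get
\begin{equation}\label{eq:two}
\eps e_k+(1+\eps)r_k\le r_{k-1}+p_{k-1}.
\end{equation}

Now add $\eps$ times \eqref{eq:two} to \eqref{eq:one}. With $V_k=e_k+(1+\eps)p_k+\eps r_k$, the sum reads
\[
(1+\eps^2)e_k+(1+2\eps)p_k+(1+\eps)\eps r_k\le V_{k-1}.
\]
Since $\eps<\frac12$, we have $1+2\eps\ge(1+\eps^2)(1+\eps)$ and $1+\eps\ge1+\eps^2$. The left side is therefore at least $(1+\eps^2)V_k$, and so
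\[
V_k\le\tau^2V_{k-1}.
\]

If $\bfu^0\in\mcd$, this gives $\frac{\eps\mu}{2}\|\bfu^k-\bfu^*\|^2\le V_k\le\tau^{2k}V_0$ for all $k\ge0$. As $p_0=0$, this is \eqref{eq:rate} with the stated constant. For an arbitrary $\bfu^0$, we have $\frac{\eps\mu}{2}\|\bfu^k-\bfu^*\|^2\le\tau^{2(k-1)}V_1$ for all $k\ge1$, and enlarging $C$ covers $k=0$. \qed

\begin{thebibliography}{99}

\bibitem{Alv} F.~Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. \emph{SIAM J. Control Optim.}, 38:1102--1119, 2000.

\bibitem{AC} H.~Attouch and A.~Cabot. Convergence rates of inertial forward-backward algorithms. \emph{SIAM J. Optim.}, 28:849--874, 2018.

\bibitem{BCL} C.~Bao, L.~Chen, and J.~Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080, 2023.

\bibitem{BCLS} C.~Bao, L.~Chen, J.~Li, and Z.~Shen. Accelerated gradient methods with gradient restart: global linear convergence. arXiv:2401.07672, 2024.

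\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{CD} A.~Chambolle and C.~Dossal. On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''. \emph{J. Optim. Theory Appl.}, 166:968--982, 2015.

\bibitem{CP} A.~Chambolle and T.~Pock. An introduction to continuous optimization for imaging. \emph{Acta Numerica}, 25:161--319, 2016.

\bibitem{LW} H.~Li and X.~Wang. Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205, 2026.

\bibitem{Nes} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140:125--161, 2013.

\bibitem{SLB} M.~Schmidt, N.~Le~Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Advances in Neural Information Processing Systems 24}, 2011. arXiv:1109.2415.

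\bibitem{WZZ} L.~Wang, J.~Zhu, and H.~Zou. Hybrid huberized support vector machines for microarray classification and gene selection. \emph{Bioinformatics}, 24:412--419, 2008.

\bibitem{WCP} B.~Wen, X.~Chen, and T.~K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. \emph{SIAM J. Optim.}, 27:124--145, 2017. arXiv:1512.09302.

\bibitem{XAC} Y.~Xu, I.~Akrotirianakis, and A.~Chakraborty. Proximal gradient method for huberized support vector machine. \emph{Pattern Anal. Appl.}, 19:989--1005, 2016. arXiv:1511.09159.

\bibitem{XY} Y.~Xu and W.~Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. \emph{SIAM J. Imaging Sci.}, 6:1758--1789, 2013.

\bibitem{ZY} W.~Zhang and M.~Yan. Linear convergence of adaptive accelerated gradient methods: a unified framework. arXiv:2611.27366, 2026.

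\bibitem{ZPZZ} X.~Zhang, W.~Peng, H.~Zhang, and W.~Zhu. Inertial proximal incremental aggregated gradient method. arXiv:1712.00984, 2017.

\end{thebibliography}
\end{document}
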